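\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{MT}{Main Theorem}
\numberwithin{MT}{section}
\newtheorem*{MT*}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ed}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\NN}{\mathcal N}

\begin{document}

\title[Smallest norm of oblique projections]{On the smallest norm of the oblique projections in the explicit feedback stabilisation of 1D parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An explicit feedback for nonautonomous parabolic equations on an interval is built from the oblique projection onto the span of $M$ indicator actuators, along the orthogonal complement of the first $M$ Dirichlet or Neumann eigenfunctions. For particular equally spaced actuators covering a fixed fraction $r\in(0,1)$ of the domain, Rodrigues and Sturm proved that the norm of this projection tends to $\sqrt r\pi/(2\sin\frac{r\pi}2)$. They left open the problem of minimising the norm.

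We prove that no disjoint intervals with the same total length give a smaller limit, whatever their positions and individual lengths. For intervals of equal length we find the first two terms of the optimal norm as $M\to\infty$. The second term is an explicit multiple of $\frac{\log M}{M}$, and an explicit location attains it.

Connectedness of the actuators is essential: for $M$ in a suitable arithmetic progression, actuators made of four intervals each keep the norm below a strictly smaller constant. Finally, we show that the norm grows like $\sqrt M$ for the uniform location under Neumann boundary conditions.
\end{abstract}

\subjclass[2020]{93D15, 47A75, 42A15}
\keywords{Feedback stabilisation, oblique projections, optimal actuator placement, eigenvalue asymptotics}

\maketitle

\section{Introduction}

Kunisch and Rodrigues~\cite{KR} introduced an explicit way of stabilising the equation
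\[
 \tfrac{\partial}{\partial t}y-\nu\Delta y+a(x,t)y=\sum_{k=1}^M u_k(t)1_{\omega_k}\quad\text{in }(0,L)\times(0,\infty),
\]
which we consider under homogeneous Dirichlet or Neumann boundary conditions. Let $U=U(\omega)$ be the span of the actuators $1_{\omega_1},\dots,1_{\omega_M}$, and let $E_M$ be the span of the first $M$ eigenfunctions of $-\Delta$. If $L^2(0,L)=U\oplus E_M^\perp$, the feedback is
\[
 y\mapsto P_U^{E_M^\perp}(-\nu\Delta y+ay-\lambda y),\qquad\lambda>0,
\]
where $P_U^{E_M^\perp}$ is the projection onto $U$ along $E_M^\perp$. We write $\NN(\omega)$ for the operator norm of this projection, and put $\NN(\omega)=\infty$ if the direct sum fails. By~\cite{KR} (see also~\cite[Sect.~2]{RS}), the feedback is stabilising whenever
\begin{equation}\label{suff}
 \nu\alpha_{M+1}>\bigl(6+4\NN(\omega)^2\bigr)A^2.
\end{equation}
Here $\alpha_{M+1}$ is the $(M+1)$-th eigenvalue of $-\Delta$, and $A$ is the norm of the multiplication by $a$ in $L^\infty((0,\infty),\mathcal L(L^2,H^{-1}))$. For a given $M$, the geometry of the actuators enters~\eqref{suff} only through $\NN(\omega)$.

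Rodrigues and Sturm~\cite{RS} fixed $r\in(0,1)$ and took disjoint intervals of length $rL/M$. They computed $\NN$ for two equally spaced locations in the Dirichlet case and for one in the Neumann case. In all three cases it converges to
\[
 \NN_\infty\coloneqq\frac{\sqrt r\,\pi}{2\sin(\frac{r\pi}2)},
\]
with an error of order $1/M$. They posed the problem of finding a location which minimises $\NN$, see~\cite[Sects.~1 and~6]{RS}. We determine how much can be gained, for large $M$, by optimising interval actuators.

\begin{MT*}
Fix $r\in(0,1)$ and either of the two boundary conditions. The infimum of $\NN$ over all families of $M$ disjoint intervals of total length $rL$ tends to $\NN_\infty$ as $M\to\infty$. If the intervals are required to have equal lengths, the infimum is
\begin{equation}\label{expansion}
 \NN_\infty\left(1-\frac{1-\frac{r\pi}2\cot\frac{r\pi}2}{\pi}\,\frac{\log M}{M}+O\Bigl(\frac{\sqrt{\log M}}{M}\Bigr)\right).
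\end{equation}
In contrast, for all multiples $M$ of a suitable integer there are $M$ disjoint disconnected sets, each of measure $rL/M$, for which $\NN$ stays below a constant smaller than $\NN_\infty$.
\end{MT*}

Thus, among intervals of equal length, the locations in~\cite{RS} are optimal to leading order but not to the next one. In the Dirichlet case the expansion~\eqref{expansion} is attained by equally spaced centres whose spacing lies between the two spacings used in~\cite{RS}. The logarithm comes from a positive boundary term in a quadrature formula, together with a reverse form of the Fej\'er--Riesz inequality.

The location of~\cite{RS} has been used in later work on oblique projection feedbacks, see for example~\cite[Sect.~2.2]{Rod}. We know of no earlier proof of its asymptotic optimality, and of no earlier disjoint indicator actuators with a smaller limit. Actuator optimisation for control costs, which is a different problem, is studied in~\cite{PTZ,KKS,AW,TZ}. The norm $\NN$ is the reciprocal of the cosine of a subspace angle, a basic quantity in generalised sampling~\cite{AHP}. Our problem amounts to maximising a weighted lower sampling bound for trigonometric polynomials over the nodes; for estimates of unweighted bounds with prescribed nodes see~\cite{AN}. The classical tools we use are credited where they appear.

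\medskip
Sect.~\ref{S:main} contains the precise statements, and Sect.~\ref{S:basic} reduces them to eigenvalue estimates. Intervals of arbitrary lengths are treated in Sect.~\ref{S:any}, intervals of equal length in Sect.~\ref{S:equal}, and disconnected actuators in Sect.~\ref{S:disc}. In Sect.~\ref{S:uni} we settle the case of the uniform location under Neumann boundary conditions, which the simulations in~\cite{RS} left undecided.

\medskip\noindent
{\em Notation.} Rescaling the domain does not change $\NN$, so we take $L=\pi$. The scalar product and norm of $L^2$ are $(\cdot,\cdot)$ and $|\cdot|_{L^2}$, the orthogonal projection onto $F$ is $P_F$, and $|\omega_k|$ is the measure of $\omega_k$. We put
\[
 \rho\coloneqq\tfrac{r\pi}2,\qquad s(t)\coloneqq\tfrac{\sin t}{t},\quad s(0)\coloneqq1.
\]
The letter $C$ denotes positive constants which may change from line to line. These constants, and those implied by $O(\cdot)$, may depend on $r$ and on the fixed parameters $\sigma$ and $n$ below. They never depend on $M$.

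\section{Main results}\label{S:main}

Throughout, $r\in(0,1)$ is fixed. A statement which does not mention the boundary conditions holds for both. We call $\omega=(\omega_1,\dots,\omega_M)$ \emph{admissible} if the $\omega_k$ are pairwise disjoint measurable subsets of $(0,\pi)$ of positive measure, and $\sum_k|\omega_k|=r\pi$.

\begin{MT}\label{MT:any}
For each $M$ let $\omega^M$ be an admissible family of $M$ intervals. Then
\[
 \liminf_{M\to\infty}\NN(\omega^M)\ge\NN_\infty.
\]
\end{MT}

Next we consider the class of~\cite{RS}, namely
\begin{equation}\label{eqlen}
 \omega_k=(c_k-\delta,c_k+\delta),\qquad\delta\coloneqq\rho/M,\qquad 1\le k\le M.
\end{equation}
The location $c=(c_1,\dots,c_M)$ is called admissible if this family is, and we then write $\NN(c)$ for $\NN(\omega)$. Equally spaced locations symmetric about $\pi/2$ are given by
\begin{equation}\label{sigma}
 c^\sigma_k\coloneqq\frac\pi2+\Bigl(k-\frac{M+1}2\Bigr)\frac{\pi}{M+\sigma},\qquad1\le k\le M.
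\end{equation}
The locations called \texttt{mxe} and \texttt{uni} in~\cite{RS} are $c^0$ and $c^1$.

\begin{MT}\label{MT:equal}
As $M\to\infty$, the infimum of $\NN(c)$ over all admissible locations is given by~\eqref{expansion}. Moreover, fix
\begin{equation}\label{range}
 \sigma\in(0,1)\ \text{ in the Dirichlet case},\qquad\sigma\in[r-1,0)\ \text{ in the Neumann case}.
\end{equation}
Then $c^\sigma$ is admissible for large $M$, and $\NN(c^\sigma)$ is also given by~\eqref{expansion}.
\end{MT}

Main Theorem~\ref{MT:any} fails for disconnected sets, even if they have equal measures.

\begin{MT}\label{MT:disc}
Let $n$ be a positive multiple of $4$ with $(1+\frac2n)r<1$. There is a constant $\NN'<\NN_\infty$ with the following property. For every positive multiple $M$ of $n$ there is an admissible family $\omega$ of $M$ sets, each a union of four intervals and of measure $r\pi/M$, such that $\NN(\omega)\le\NN'$.
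\end{MT}

\begin{MT}\label{MT:uni}
Under Neumann boundary conditions, the uniform location $c^1_k=\frac{k\pi}{M+1}$, which is admissible for $M\ge\frac r{1-r}$, satisfies
\[
 \NN(c^1)^2=\frac Mr\int_0^1\frac{\ed t}{s(\rho t)^2}+O(1).
\]
\end{MT}

\begin{remark}
Main Theorem~\ref{MT:any} shows that admissible intervals can satisfy~\eqref{suff} only if
\[
 M\ge(1-o(1))\,(6+4\NN_\infty^2)^{1/2}A/\sqrt\nu\qquad\text{as }A/\sqrt\nu\to\infty.
\]
This matches the number of actuators obtained in~\cite[Sect.~2]{RS}. It is a limitation of the criterion~\eqref{suff}, not a necessary condition for stabilisability. Note also that the unbounded projections of Main Theorem~\ref{MT:uni} still satisfy~\eqref{suff} for large $M$, since in that case $\alpha_{M+1}=M^2$.
\end{remark}

\begin{remark}
For arbitrary admissible sets, Lemma~\ref{L:wave} below gives $\liminf\NN\ge r^{-1/2}=s(\rho)\NN_\infty$. The best constant for such sets remains open; the example in Main Theorem~\ref{MT:disc} is a small perturbation of intervals and is not optimised. We do not identify the exact minimiser for a fixed $M$ either.
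\end{remark}

\section{Basic properties of the smallest eigenvalue}\label{S:basic}

We index the normalised eigenfunctions by their frequency. In the Dirichlet case $e_l=\sqrt{2/\pi}\sin(lx)$ for $l\ge1$, and we put $m\coloneqq M$. In the Neumann case $e_0=1/\sqrt\pi$ and $e_l=\sqrt{2/\pi}\cos(lx)$ for $l\ge1$, and we put $m\coloneqq M-1$. In both cases $E_M$ is spanned by $e_{m-j}$, $0\le j<M$.

For an admissible family the functions $|\omega_k|^{-1/2}1_{\omega_k}$ are orthonormal. Let $B$ be the square matrix of the scalar products $(e_{m-j},|\omega_k|^{-1/2}1_{\omega_k})$. By~\cite[Lem.~3.3 and Cor.~3.5]{RS}, the direct sum holds exactly when $B$ is invertible, and $\NN(\omega)^{-2}$ is the smallest eigenvalue of $BB^\top$. In other words,
\begin{equation}\label{theta}
 \NN(\omega)^{-2}=\vartheta(\omega)\coloneqq\min_{f\in E_M\setminus\{0\}}\frac{|P_Uf|_{L^2}^2}{|f|_{L^2}^2},\qquad
 |P_Uf|_{L^2}^2=\sum_{k=1}^M\frac1{|\omega_k|}\Bigl|\int_{\omega_k}f\Bigr|^2.
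\end{equation}
The minimum is the same over real and over complex combinations of the eigenfunctions. We set
\[
 \vartheta_\infty\coloneqq\NN_\infty^{-2}=r\,s(\rho)^2=\frac{2\sin^2\rho}{\pi\rho},\qquad\beta\coloneqq2(1-\rho\cot\rho)>0.
\]

\begin{lemma}\label{L:sampling}
Let $w_j\coloneqq s(\rho)^2/s((m-j)\delta)^2$ for $0\le j<M$. For every admissible location $c$,
\begin{equation}\label{quot}
 \frac{\vartheta(c)}{\vartheta_\infty}=\min_{g\ne0}\frac{\frac\pi M\sum_{k}|p(c_k)|^2}{\sum_jw_j|g_j|^2},\qquad p=\sum_{j=0}^{M-1}g_je_{m-j}.
\end{equation}
The weights satisfy
\begin{equation}\label{weights}
 w_j\ge\frac4{\pi^2},\qquad\frac{\beta j}{M+Cj}\le1-w_j\le\frac{\beta(j+1)}M.
\end{equation}
\end{lemma}

\begin{proof}
The mean of $e_l$ over $\omega_k$ is $s(l\delta)e_l(c_k)$. Substituting $f=\sum_jg_je_{m-j}/s((m-j)\delta)$ in~\eqref{theta} gives~\eqref{quot}.

We have $w_j=W(\frac{j+M-m}M)$, where $W(t)\coloneqq s(\rho)^2/s(\rho(1-t))^2$. The Taylor coefficients of $1/s$ are nonnegative, so $W$ is smooth, convex and strictly decreasing on $[0,1]$. Further, $W(0)=1$, $W'(0)=-\beta$ and $W(1)=s(\rho)^2\ge4/\pi^2$. This gives the first and last inequalities in~\eqref{weights}. The function $\beta t/(1-W(t))$ is smooth on $[0,1]$ and equals $1$ at $0$. Hence it is at most $1+Ct$, which gives the remaining one.
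\end{proof}

\section{The case of intervals of arbitrary lengths}\label{S:any}

By~\eqref{theta}, Main Theorem~\ref{MT:any} follows from the next statement.

\begin{theorem}\label{T:any}
As $M\to\infty$ we have $\vartheta(\omega)\le\vartheta_\infty+o(1)$, uniformly over admissible families of $M$ intervals.
\end{theorem}

We use two test functions. The first has constant modulus, and the second excludes long intervals.

\begin{lemma}\label{L:wave}
Let $M\ge2$, $K\coloneqq M-\sqrt M$ and $\phi(x)\coloneqq\pi^{-1/2}e^{\ii Kx}$. Every admissible family satisfies
\[
 \vartheta(\omega)\le|P_U\phi|_{L^2}^2+CM^{-1/4}\le r+CM^{-1/4}.
\]
\end{lemma}

\begin{proof}
For $l>m$ we have $l\ge M$ and $|(\phi,e_l)|\le C/(l-K)$. Thus $|\phi-P_{E_M}\phi|_{L^2}\le CM^{-1/4}$, while $|\phi|_{L^2}=1$. Taking $f=P_{E_M}\phi$ in~\eqref{theta} gives the first inequality. The second holds because $|P_U\phi|^2_{L^2}\le\sum_k\int_{\omega_k}|\phi|^2=r$.
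\end{proof}

\begin{lemma}\label{L:long}
Let $M$ be large enough. Suppose that an admissible family contains an interval of length at least $2\pi/M$ whose centre $x_0$ lies in $[M^{-1/2},\pi-M^{-1/2}]$. Then $\vartheta(\omega)<4/\pi^2$.
\end{lemma}

\begin{proof}
Let $\psi(x)\coloneqq\sum_{l=1}^m\sin(lx)$, $f_1(x)\coloneqq\psi(x-x_0)$ and $f_2(x)\coloneqq f_1(-x)$. The space $E_M$ contains $f_1-f_2$ in the Dirichlet case and $f_1+f_2$ in the Neumann case. From $|\psi(x)|\le1/|\sin(x/2)|$ and $\int_{-\pi}^\pi\psi^2=\pi m$ we get, on $(0,\pi)$,
\[
 |f_2|_{L^2}^2\le C\sqrt M,\qquad|f_1|_{L^2}^2=\pi m-|f_2|_{L^2}^2.
\]
The function $f_1$ has mean zero on the given interval, so
\[
 |P_Uf_1|_{L^2}^2\le\pi m-\int_{-\pi/M}^{\pi/M}\psi^2.
\]
The Riemann sums $M^{-1}\psi(t/M)$ converge to $(1-\cos t)/t$ uniformly on $[-\pi,\pi]$. By the Cauchy--Schwarz inequality,
\[
 \int_{-\pi}^\pi\frac{(1-\cos t)^2}{t^2}\,\ed t\ge\frac{(2\pi)^2}{2\pi^3/3}=\frac6\pi.
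\]
Testing~\eqref{theta} with $f_1\mp f_2$ therefore gives $\vartheta(\omega)\le1-6/\pi^2+o(1)$, uniformly in $\omega$. Finally, $1-6/\pi^2<4/\pi^2$ because $\pi^2<10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:any}]
Put $t_k\coloneqq K|\omega_k|/2$ and $\Phi(t)\coloneqq\sin^2(t)/t$. Then
\begin{equation}\label{Phi}
 |P_U\phi|_{L^2}^2=\frac2{\pi K}\sum_{k=1}^M\Phi(t_k),\qquad\frac1M\sum_{k=1}^Mt_k=\frac{K\rho}M,\qquad\vartheta_\infty=\frac2\pi\Phi(\rho).
\end{equation}
By Lemma~\ref{L:wave} it suffices to show that
\begin{equation}\label{jensen}
 \sum_{k=1}^M\Phi(t_k)\le M\,\Phi(K\rho/M)+o(M).
\end{equation}
Since $\Phi(t)=\int_0^1\sin(2tv)\,\ed v$, the function $\Phi$ is concave on $[0,\frac\pi2]$. Note that $\Phi(\frac\pi4)=\Phi(\frac\pi2)=\frac2\pi$. For $0<b\le\frac\pi2$, let $\Phi_b$ coincide with $\Phi$ on $[0,b]$ and with the tangent line of $\Phi$ at $b$ on $[b,\infty)$. Then $\Phi_b$ is concave on $[0,\infty)$, and $\Phi\le\Phi_b$ on $[0,\frac\pi2]$.

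\smallskip\noindent
\underline{$r\le\frac12$}: Take $b=\frac\pi4\ge\rho$. As $\Phi'(b)=\frac4\pi-\frac8{\pi^2}>0$, for $t\ge\frac\pi2$ we have $\Phi_b(t)\ge\frac2\pi\ge\Phi(t)$. Hence $\Phi\le\Phi_b$ everywhere, and Jensen's inequality for $\Phi_b$ gives~\eqref{jensen}.

\smallskip\noindent
\underline{$r>\frac12$}: Concavity and~\eqref{Phi} give $\vartheta_\infty\ge4/\pi^2$, so we may assume that $\vartheta(\omega)\ge4/\pi^2$. By Lemma~\ref{L:long}, an interval with $t_k>\pi$ has its centre within $M^{-1/2}$ of the boundary. It is then contained in the $2M^{-1/2}$-neighbourhood of the boundary. By disjointness, $\sum_{t_k>\pi}t_k\le2\sqrt M$.

Take $b=\frac\pi2$, so that $\Phi_b(t)=\frac4{\pi^2}(\pi-t)$ for $t\ge b$. The elementary inequality $\sin t\le\frac4{\pi^2}t(\pi-t)$ on $[0,\pi]$ shows that $\Phi\le\Phi_b$ on $[0,\pi]$. For $t>\pi$ we have $\Phi(t)\le\Phi_b(t)+t$. Jensen's inequality now gives~\eqref{jensen}, with an error of at most $2\sqrt M$.
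\end{proof}

\section{The case of intervals of equal length}\label{S:equal}

In this section $M$ is large and
\[
 \tau\coloneqq\frac{\log M}\pi.
\]
Since $\NN=\NN_\infty(\vartheta/\vartheta_\infty)^{-1/2}$, Main Theorem~\ref{MT:equal} follows from the next two theorems.

\begin{theorem}\label{T:upper}
Every admissible location satisfies $\vartheta(c)\le\vartheta_\infty\bigl(1+\frac{\beta\tau+C\sqrt\tau}M\bigr)$, with $C$ independent of~$c$.
\end{theorem}

\begin{theorem}\label{T:lower}
For $\sigma$ as in~\eqref{range}, the location $c^\sigma$ is admissible and $\vartheta(c^\sigma)\ge\vartheta_\infty\bigl(1+\frac{\beta\tau-C\log\tau}M\bigr)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{T:upper}}

We first show that a good location is very evenly distributed. The proof computes a trace in two ways, in the spirit of Landau's density theorem~\cite{Lan}.

\begin{lemma}\label{L:rigid}
Let $c$ be admissible with $\vartheta(c)\ge\vartheta_\infty$. Then $|\sum_k\cos(lc_k)|\le5l$ for all integers $l\ge1$. Consequently, if $0<\gamma<1$ and $\chi\in C^2([0,\pi])$ satisfies $\chi'(0)=\chi'(\pi)=0$, then
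\begin{equation}\label{discrep}
 \Bigl|\frac\pi M\sum_{k=1}^M\chi(c_k)-\int_0^\pi\chi\Bigr|\le\frac CM\bigl(\gamma^{-1/2}|\chi'|_{L^2}+\gamma^{1/2}|\chi''|_{L^2}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{L:sampling} gives $|p|_{L^2}^2\le\frac{\pi^3}{4M}\sum_k|p(c_k)|^2$ for $p\in E_M$. In particular, evaluation at the $M$ centres is bijective on $E_M$. Define $T\colon E_M\to E_M$ by
\[
 (Tp)(c_k)=\cos(lc_k)\,p(c_k),\qquad1\le k\le M.
\]
The trace of $T$ is $\sum_k\cos(lc_k)$. Since $e_j^2\le2/\pi$, we have $|Te_j|_{L^2}\le\pi/\sqrt2$. If $j\le m-l$, then $\cos(lx)e_j\in E_M$, so $Te_j=\cos(lx)e_j$. In this case $(Te_j,e_j)=0$ unless $l=2j$. Hence at most $l+1$ diagonal entries of $T$ in the basis of eigenfunctions are nonzero, and $|\operatorname{tr}T|\le(l+1)\pi/\sqrt2\le5l$.

Now write $\chi=\sum_{l\ge0}\chi_l\cos(lx)$. The left-hand side of~\eqref{discrep} is at most $\frac{5\pi}M\sum_ll|\chi_l|$. We split this sum at $l=1/\gamma$ and apply the Cauchy--Schwarz inequality, using $\sum l^2|\chi_l|^2\le C|\chi'|^2_{L^2}$ for the first part and $\sum l^4|\chi_l|^2\le C|\chi''|^2_{L^2}$ for the second.
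\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
We may assume that $\vartheta(c)\ge\vartheta_\infty$. Put $\gamma\coloneqq\tau^{-1/4}$ and $q\coloneqq1-\gamma$. Using the principal branch, define in the unit disc
\[
 G(z)=\sum_{j\ge0}g_jz^j\coloneqq e^{-\pi\tau/2}\Bigl(\frac{1+z}{1-z}\Bigr)^{-\ii\tau}\frac{(1-z^2)^2}{(1+\ii qz)^2}.
\]
We shall test~\eqref{quot} with $p\coloneqq\sum_{j=0}^{M-2}g_je_{m-j}$.

\smallskip\noindent
\emph{Boundary values.} The argument of $\frac{1+z}{1-z}$ is $\frac\pi2$ on the upper half of the unit circle and $-\frac\pi2$ on the lower half. Since $e^{-\pi\tau}=1/M$, for $0<x<\pi$ we get
\begin{equation}\label{chi}
 |G(e^{\ii x})|^2=\chi(x)\coloneqq\frac{16\sin^4x}{(\gamma^2+2q(1-\sin x))^2},\qquad|G(e^{-\ii x})|\le\frac{|G(e^{\ii x})|}M.
\end{equation}
Let $d(x)\coloneqq\gamma+|x-\frac\pi2|$. The function $\gamma^2+2q(1-\sin x)$ is comparable to $d^2$, its derivative is $O(d)$, and its second derivative is bounded. Therefore $|\chi^{(j)}|\le Cd^{-4-j}$ for $j=0,1,2$, and $I\coloneqq\int_0^\pi\chi$ is comparable to $\gamma^{-3}$. In particular, $|\chi'|_{L^2}\le C\gamma^{-9/2}$ and $|\chi''|_{L^2}\le C\gamma^{-11/2}$. Lemma~\ref{L:rigid} yields
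\begin{equation}\label{chisum}
 \frac\pi M\sum_k\chi(c_k)\le I+\frac{C\gamma^{-5}}M\le I\Bigl(1+\frac{C\sqrt\tau}M\Bigr).
\end{equation}
We also have
\begin{equation}\label{chisin}
 \int_0^\pi\chi(x)\Bigl(\frac1{\sin x}-1\Bigr)\ed x\le C\int_0^\pi d^{-2}\le C\gamma^2I.
\end{equation}

\smallskip\noindent
\emph{The numerator.} The function $Z(z)\coloneqq e^{-\pi\tau/2}(\frac{1+z}{1-z})^{-\ii\tau}$ satisfies $|Z|\le1$ and $Z'=-2\ii\tau Z/(1-z^2)$. Thanks to the factor $(1-z^2)^2$, it follows that $|G''|\le C\tau^2\gamma^{-4}=C\tau^3$ in the disc. Hence $\sum_{j\ge2}j^4|g_j|^2\le C\tau^6$, and
\begin{equation}\label{tail}
 \sum_{j\ge M-1}|g_j|\le C\tau^3M^{-3/2}\le\frac1M.
\end{equation}
The sum defining $p$ does not contain $e_0$. Writing the sines or cosines in terms of exponentials, we obtain
\[
 \sqrt{2\pi}\,|p(x)|\le|G(e^{\ii x})|+|G(e^{-\ii x})|+\tfrac2M\le(1+\tfrac1M)\sqrt{\chi(x)}+\tfrac2M.
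\]
As $I\ge1$ for large $M$, Minkowski's inequality and~\eqref{chisum} give
\begin{equation}\label{num}
 \frac\pi M\sum_k|p(c_k)|^2\le\frac I{2\pi}\Bigl(1+\frac{C\sqrt\tau}M\Bigr).
\end{equation}

\smallskip\noindent
\emph{The denominator.} By~\eqref{chi} we have $I\le2\pi\sum_j|g_j|^2\le(1+M^{-2})I$. For $z=e^{\ii x}\ne\pm1$,
\[
 \operatorname{Re}\frac{zG'(z)}{G(z)}=\frac\tau{\sin x}+2-2\operatorname{Re}\frac{\ii qz}{1+\ii qz}\le\frac\tau{\sin x}+\frac4\gamma.
\]
The term $\tau/\sin x$ is negative on the lower half of the circle. Thus Parseval's identity and~\eqref{chisin} give
\[
 2\pi\sum_jj|g_j|^2=\int_{-\pi}^\pi|G|^2\operatorname{Re}\frac{zG'}G\,\ed x\le I\Bigl(\tau+C\tau\gamma^2+\frac C\gamma\Bigr)\le I(\tau+C\sqrt\tau).
\]
Together with~\eqref{weights} and~\eqref{tail}, this implies
\[
 \sum_{j=0}^{M-2}w_j|g_j|^2\ge\frac I{2\pi}\Bigl(1-\frac{\beta\tau+C\sqrt\tau}M\Bigr).
\]
Dividing~\eqref{num} by this bound proves the theorem.
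\end{proof}

\subsection{Proof of Theorem~\ref{T:lower}}

Let $h\coloneqq\pi/(M+\sigma)$. The first lemma is a quadrature formula of Abel--Plana type, cf.~\cite[Ch.~8]{Olv}. The sign of $\sigma$ in~\eqref{range} is chosen to make its remainder nonnegative.

\begin{lemma}\label{L:quad}
Let $\sigma$ be as in~\eqref{range}. Every real $p\in E_M$, regarded as an entire function, satisfies
\[
 h\sum_{k=1}^Mp(c_k^\sigma)^2=|p|_{L^2}^2+R(p),\qquad
 R(p)\coloneqq\int_0^\infty\frac{|\sin\pi\sigma|\,\bigl(|p(\ii y)|^2+|p(\pi+\ii y)|^2\bigr)}{\cosh(2(M+\sigma)y)+\cos\pi\sigma}\,\ed y.
\]
\end{lemma}

\begin{proof}
We claim that every cosine polynomial $F$ of degree less than $2(M+\sigma)$ satisfies
\begin{equation}\label{AP}
 h\sum_kF(c^\sigma_k)=\int_0^\pi F-\int_0^\infty\frac{\sin\pi\sigma\,\bigl(F(\ii y)+F(\pi+\ii y)\bigr)}{\cosh(2\pi y/h)+\cos\pi\sigma}\,\ed y.
\end{equation}
Recall Euler's integral $\int_0^\infty\frac{x^b\,\ed x}{1+2x\cos\theta+x^2}=\frac{\pi\sin b\theta}{\sin b\pi\,\sin\theta}$, valid for $|b|<1$ and $0<|\theta|<\pi$. After the substitution $x=e^{\pi v}$ it gives
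\begin{equation}\label{euler}
 \int_0^\infty\frac{\sin\pi\sigma\,\cosh(tv)}{\cosh\pi v+\cos\pi\sigma}\,\ed v=\frac{\sin\sigma t}{\sin t},\qquad|t|<\pi,
\end{equation}
with the value $\sigma$ at $t=0$. Take $F=\cos(lx)$, so that $t\coloneqq lh/2<\pi$, and substitute $y=hv/2$ in~\eqref{AP}. For $l=0$ the claim reads $hM=\pi-h\sigma$, which is true. For odd $l$ both sides vanish. For even $l>0$ we have $Mt=\frac{l\pi}2-\sigma t$, and hence
\[
 \sum_k\cos(lc_k^\sigma)=\cos\Bigl(\frac{l\pi}2\Bigr)\frac{\sin Mt}{\sin t}=-\frac{\sin\sigma t}{\sin t}.
\]
This agrees with~\eqref{euler}, and~\eqref{AP} is proved.

We apply~\eqref{AP} to $F=p^2$, whose degree is at most $2m<2(M+\sigma)$. In the Dirichlet case $p(\ii y)$ and $p(\pi+\ii y)$ are purely imaginary and $\sin\pi\sigma>0$. In the Neumann case they are real and $\sin\pi\sigma<0$. In both cases the remainder equals $R(p)$.
\end{proof}

The Fej\'er--Riesz inequality bounds the integral of $|H|^2$ over a diameter of the unit disc from above. We need a bound from below. Its proof uses the classical device of diagonalising a Hilbert matrix by an integral transform, cf.~\cite{Ros}.

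\begin{lemma}\label{L:FR}
Let $H(z)=\sum_jb_jz^j$ be a polynomial with $\sum_j|b_j|^2=1$. Then
\[
 \int_{-1}^1|H(t)|^2\,\ed t\ge\pi\exp\Bigl(-\pi\sum_j(j+1)|b_j|^2\Bigr).
\]
\end{lemma}

\begin{proof}
For any polynomial $H$, normalised or not, put
\[
 u(\zeta)\coloneqq\frac{H(\tanh(\zeta/2))}{\sqrt2\cosh(\zeta/2)}.
\]
This function is holomorphic near the strip $|\operatorname{Im}\zeta|\le\frac\pi2$ and decays exponentially in it. Let $\hat u$ be its unitary Fourier transform on $\mathbb R$, and let $\ed\mu\coloneqq\frac1\pi\cosh(\pi\xi)|\hat u(\xi)|^2\ed\xi$. The map $z=\tanh(\zeta/2)$ sends $\mathbb R$ to $(-1,1)$ and the lines $\mathbb R\pm\frac{\ii\pi}2$ to the two halves of the unit circle, and $|u|^2|\ed\zeta|=|H|^2|\ed z|$. The Fourier transform of $u(\cdot\pm\frac{\ii\pi}2)$ is $e^{\mp\pi\xi/2}\hat u$. Plancherel's theorem therefore gives
\begin{equation}\label{planch}
 \int_{\mathbb R}\ed\mu=\sum_j|b_j|^2,\qquad\int_{-1}^1|H|^2=\pi\int_{\mathbb R}\frac{\ed\mu(\xi)}{\cosh\pi\xi}.
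\end{equation}
The derivative $u'$ corresponds in the same way to the polynomial
\[
 \tfrac12\bigl((1-z^2)H'-zH\bigr)=\tfrac12\sum_jb_j\bigl(jz^{j-1}-(j+1)z^{j+1}\bigr).
\]
Applying the first identity in~\eqref{planch} to it, we obtain $\int\xi^2\ed\mu\le\sum_j(j+1)^2|b_j|^2$.

By the Stein--Weiss theorem~\cite[Thm.~5.4.1]{BL}, a linear map which is a contraction between weighted $L^2$ spaces for two pairs of weights is also a contraction for their geometric means. For the map $(b_j)\mapsto\hat u$ this gives $\int|\xi|\,\ed\mu\le\sum_j(j+1)|b_j|^2$. If $H$ is normalised, $\mu$ is a probability measure. The lemma then follows from~\eqref{planch}, the bound $1/\cosh\pi\xi\ge e^{-\pi|\xi|}$, and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
The location is admissible if $h\ge2\delta$ and $c_1^\sigma=(1+\sigma)h/2\ge\delta$. The first condition holds for large $M$ since $r<1$. The second holds because $(1+\sigma)h\ge\pi/M$ if $\sigma>0$, and $(1+\sigma)h\ge r\pi/M$ if $r-1\le\sigma<0$.

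Let $p=\sum_{j<M}g_je_{m-j}$ be real with $\sum_jg_j^2=1$. Put $R\coloneqq R(p)$ and $S\coloneqq\sum_j(1-w_j)g_j^2$; both are nonnegative. By Lemma~\ref{L:quad}, the quotient in~\eqref{quot} equals
\[
 \frac{M+\sigma}M\cdot\frac{1+R}{1-S}\ge\Bigl(1-\frac1M\Bigr)(1+R+S).
\]
So it suffices to prove that $M(R+S)\ge\beta\tau-C\log\tau$. We may assume that $M(R+S)\le\beta\tau$. Then~\eqref{weights} and the Cauchy--Schwarz inequality give
\begin{equation}\label{apriori}
 \sum_j(j+1)g_j^2\le C\tau,\qquad\Bigl(\sum_j|g_j|\Bigr)^2\le C\tau\sum_{j<M}\frac1{j+1}\le C\tau^2.
\end{equation}

Let $G(z)\coloneqq\sum_jg_jz^j$ and $t=e^{-y}\in(0,1)$. Up to a unimodular factor independent of $j$, the number $\sqrt{2\pi}\,t^me_{m-j}(\ii y)$ equals $t^j\mp t^{2m-j}$ if $j<m$. If $j=m$, which occurs only in the Neumann case, it equals $\sqrt2\,t^m$. Hence
\[
 |G(t)|\le\sqrt{2\pi}\,t^m|p(\ii y)|+t^m\sum_j|g_j|.
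\]
Since $e_l(\pi+\ii y)=(-1)^le_l(\ii y)$, the same bound holds with $G(-t)$ and $p(\pi+\ii y)$. As $M+\sigma\le m+1$, the denominator in $R(p)$ is at most $2t^{-2m-2}$. Using $|\ed y|=\ed t/t$ and~\eqref{apriori}, we conclude that
\begin{equation}\label{small}
 \int_{-1}^1|tG(t)|^2\,\ed t\le CR+\frac CM\Bigl(\sum_j|g_j|\Bigr)^2\le\frac{C\tau^2}M.
\end{equation}

Now put $q\coloneqq e^{-1/\sqrt M}$, $H(z)\coloneqq zG(qz)$ and $Q\coloneqq\sum_jq^{2j}g_j^2$. By~\eqref{small} we have $\int_{-1}^1|H|^2\le C\tau^2/M$, and by~\eqref{apriori} we have $1-C\tau/\sqrt M\le Q\le1$. For large $M$, the bounds $q^{2j}\le(1+2j/\sqrt M)^{-1}$ and~\eqref{weights} imply $jq^{2j}\le M(1-w_j)/\beta$. Therefore
\[
 \sum_j(j+2)q^{2j}g_j^2\le2+MS/\beta.
\]
Lemma~\ref{L:FR}, applied to $H/\sqrt Q$, yields
\[
 \frac{C\tau^2}M\ge\exp\Bigl(-\frac\pi Q\Bigl(2+\frac{MS}\beta\Bigr)\Bigr).
\]
Taking logarithms, we find $2+MS/\beta\ge Q(\tau-C\log\tau)$. Since $(1-Q)\tau\to0$, this gives $MS\ge\beta\tau-C\log\tau$.
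\end{proof}

\section{The case of disconnected actuators}\label{S:disc}

To prove Main Theorem~\ref{MT:disc} we perturb the location $c^0$ with $n$ actuators, and then repeat the resulting pattern by reflection.

\subsection{The pattern}

In this section $\delta\coloneqq\rho/n$ and, for $1\le k\le n$ and a small parameter $\varepsilon\ge0$,
\[
 c_k\coloneqq\frac{(2k-1)\pi}{2n},\quad\eta_k\coloneqq(-1)^{k-1}\sin(2c_k),\quad\delta_k\coloneqq\delta+\frac{\varepsilon\eta_k}n,\quad I_k\coloneqq(c_k-\delta_k,c_k+\delta_k).
\]
The assumption on $n$ says that $\rho+2\delta<\frac\pi2$, and so $\cos2\delta>\sin\rho$.

Group the indices into pairs $\{k,k'\}$ with $|k-k'|=n/2$. Since $4$ divides $n$, the indices in a pair have the same parity and $\eta_{k'}=-\eta_k\ne0$. Label each pair so that $\eta_k>0$, and set
\begin{gather*}
 d_k\coloneqq\varepsilon\eta_k\frac{\sin2\delta\cos2\delta}{2\sin\rho\,(1-\cos\rho)},\\
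 \omega_k\coloneqq\{d_k<|x-c_k|<\delta\}\cup\{\delta_{k'}-d_k<|x-c_{k'}|<\delta_{k'}\},\qquad
 \omega_{k'}\coloneqq(I_k\cup I_{k'})\setminus\overline{\omega_k}.
\end{gather*}
For small $\varepsilon>0$ these are $n$ disjoint subsets of $(0,\pi)$. Each has measure $2\delta$ and consists of four intervals, whose endpoints are affine in $\varepsilon$. For $\varepsilon=0$ they are, up to null sets, the intervals of the location $c^0$.

Let $u\coloneqq\sum_k(-1)^{k-1}1_{\omega_k}$, which equals $\sum_k(-1)^{k-1}1_{I_k}$ almost everywhere, and put
\[
 b_l\coloneqq\int_0^\pi u(x)\sin(lx)\,\ed x,\qquad v\coloneqq\frac2\pi\Bigl(\sum_{l=1}^{n-1}b_l\sin(lx)+\frac{b_n}2\sin(nx)\Bigr).
\]

\begin{lemma}\label{L:pattern}
Let $\kappa\coloneqq(\cos^22\delta-\sin^2\rho)/(\pi\rho)>0$. As $\varepsilon\to0$,
\[
 \frac{(v,u)}{|u|_{L^2}^2}=\vartheta_\infty+\kappa\varepsilon^2+O(\varepsilon^3),\qquad P_{U(\omega)}v=\vartheta_\infty u+O(\varepsilon^2).
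\]
\end{lemma}

\begin{proof}
We have $b_l=\frac2l\sum_k(-1)^{k-1}\sin(lc_k)\sin(l\delta_k)$ and $(-1)^{k-1}=\sin(nc_k)$. The vectors $(\sin(lc_k))_k$, $1\le l\le n$, are orthogonal, and have squared length $n/2$ for $l<n$. Expanding in $\varepsilon$ we find
\[
 b_n=2\sin\rho\,\bigl(1-\tfrac{\varepsilon^2}4\bigr)+O(\varepsilon^3),\qquad b_2=\varepsilon\cos2\delta+O(\varepsilon^2),
\]
and $b_l=O(\varepsilon^2)$ for the other $l<n$. Since $|u|_{L^2}^2=2\rho$ and $(v,u)=\frac2\pi(\sum_{l<n}b_l^2+\frac12b_n^2)$, the first formula follows. We also see that
\[
 \tfrac\pi2v=\sin\rho\,\sin(nx)+\varepsilon\cos2\delta\,\sin(2x)+O(\varepsilon^2).
\]
On $I_k$ we have $u(x)\sin(nx)=\cos(n(x-c_k))$. Thus, for a pair labelled as above,
\begin{align*}
 \frac\pi2\int_{\omega_k}uv&=\frac{2\sin^2\rho}n-2d_k\sin\rho\,(1-\cos\rho)+\varepsilon\eta_k\cos2\delta\sin2\delta+O(\varepsilon^2)=\frac{2\sin^2\rho}n+O(\varepsilon^2),\\
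 \frac\pi2\int_{I_k\cup I_{k'}}uv&=\frac{4\sin^2\rho}n+O(\varepsilon^2).
\end{align*}
The first line uses the choice of $d_k$, and the second uses $\eta_k+\eta_{k'}=0$. Hence the mean of $uv$ over each of the sets $\omega_k$ and $\omega_{k'}$ is $\vartheta_\infty+O(\varepsilon^2)$. This is the second formula.
\end{proof}

\subsection{Proof of Main Theorem~\ref{MT:disc}}

We use a Floquet--Bloch decomposition. In $L^2(-\pi,\pi)$, let $V$ be the complex span of the indicators of the $2n$ sets $\pm\omega_k$. For $0\le\theta\le1$, let $F_\theta$ be the span of the $2n$ orthogonal functions $e^{\ii(l-\theta)x}$, $-n<l\le n$, and put
\[
 \Lambda(\theta,\varepsilon)\coloneqq\min_{f\in F_\theta\setminus\{0\}}\frac{|P_Vf|_{L^2(-\pi,\pi)}^2}{|f|_{L^2(-\pi,\pi)}^2}.
\]

\begin{lemma}\label{L:bloch}
For all small $\varepsilon>0$ we have $\min_{0\le\theta\le1}\Lambda(\theta,\varepsilon)>\vartheta_\infty$.
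\end{lemma}

\begin{proof}
Complex conjugation maps $F_\theta$ onto $F_{1-\theta}$, so we may restrict to $\theta\le\frac12$. In the exponential basis, $\Lambda$ is the smallest eigenvalue of a Hermitian matrix which depends smoothly on $(\theta,\varepsilon)$. For $\varepsilon=0$ the $2n$ centres $\pm c_k$ are equally spaced on the circle. The matrix is then diagonal, with entries $r\,s((l-\theta)\delta)^2$. Consequently
\[
 \Lambda(\theta,0)=r\,s((n-\theta)\delta)^2,\qquad0\le\theta\le\tfrac12.
\]
This function has a positive derivative, and $\Lambda(0,0)=\vartheta_\infty$ is a simple eigenvalue. Therefore $\Lambda$ is $C^1$ and increasing in $\theta$ on some rectangle $[0,\theta_0]\times[0,\varepsilon_0]$. By continuity, it exceeds $\vartheta_\infty$ for $\theta_0\le\theta\le\frac12$ and small $\varepsilon$. It remains to show that $\Lambda(0,\varepsilon)>\vartheta_\infty$.

Since $\dim V=\dim F_0$, the operators $P_{F_0}P_V$ on $F_0$ and $T\coloneqq P_VP_{F_0}$ on $V$ have the same eigenvalues. Extend $u$ and $v$ as odd functions. The space $F_0$ contains $e^{\ii nx}$ but not $e^{-\ii nx}$, so
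\[
 P_{F_0}u=v-\tfrac{\ii}\pi b_n\cos(nx).
\]
Each set $\pm\omega_k$ is a disjoint union of two sets symmetric about centres, and $\cos(nx)$ is odd about every centre. Thus $P_V\cos(nx)=0$ and $Tu=P_Vv$. By Lemma~\ref{L:pattern} we have $(T-\vartheta_\infty)u=O(\varepsilon^2)$. The operator $T$ is self-adjoint, and all its eigenvalues except the smallest stay away from $\vartheta_\infty$. So the component of $u$ orthogonal to the first eigenvector is $O(\varepsilon^2)$, and the Rayleigh quotient of $u$ differs from $\Lambda(0,\varepsilon)$ by $O(\varepsilon^4)$. Lemma~\ref{L:pattern} now gives
\[
 \Lambda(0,\varepsilon)=\vartheta_\infty+\kappa\varepsilon^2+O(\varepsilon^3)>\vartheta_\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{MT:disc}]
Let $\vartheta_n(\varepsilon)$ be the value of~\eqref{theta} for the pattern itself, with $M=n$. By~\cite[Main Thms.~2.1 and~2.3]{RS}, for both boundary conditions $\vartheta_n(0)=r\,s((n-1)\delta)^2>\vartheta_\infty$. By continuity and Lemma~\ref{L:bloch} we can fix $\varepsilon>0$ such that
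\[
 \vartheta'\coloneqq\min\Bigl\{\vartheta_n(\varepsilon),\ \min_\theta\Lambda(\theta,\varepsilon)\Bigr\}>\vartheta_\infty.
\]
Let $M=nJ$. We work on $(0,J\pi)$, and take as actuator domains the $M$ sets $\pm\omega_k+2\pi j$, $j\in\mathbb Z$, which lie in this interval. After rescaling to $(0,\pi)$ they form a family of the required kind.

A function $f\in E_M$ extends to an odd or even trigonometric polynomial with frequencies in $\frac1J\mathbb Z\cap[-n,n]$. Write $f=\sum_\theta f_\theta$, where $\theta\in\{0,\frac1J,\dots,\frac{J-1}J\}$ and $f_\theta$ has its frequencies in $\mathbb Z-\theta$. Then $f_\theta(x+2\pi)=e^{-2\pi\ii\theta}f_\theta(x)$. The parity of $f$ and the orthogonality of the characters of $\mathbb Z/J\mathbb Z$ give
\[
 |f|^2_{L^2(0,J\pi)}=\frac J2\sum_\theta|f_\theta|^2_{L^2(-\pi,\pi)},\qquad
 |P_Uf|^2_{L^2(0,J\pi)}=\frac J2\sum_\theta|P_Vf_\theta|^2_{L^2(-\pi,\pi)}.
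\]
For $\theta\ne0$ we have $f_\theta\in F_\theta$. The component $f_0$ is the odd or even extension of an element of the space $E_n$ on $(0,\pi)$. So each term of the second sum is at least $\vartheta'$ times the corresponding term of the first. By~\eqref{theta}, the theorem holds with $\NN'=(\vartheta')^{-1/2}$.
\end{proof}

\section{The uniform location under Neumann boundary conditions}\label{S:uni}

\begin{proof}[Proof of Main Theorem~\ref{MT:uni}]
Let $h\coloneqq\pi/(M+1)$ and let $p=\sum_{l=0}^{M-1}p_le_l$ be real. The trapezoidal rule with step $h$ is exact for cosine polynomials of degree less than $2(M+1)$. Hence
\[
 h\sum_{k=1}^Mp(kh)^2=|p|_{L^2}^2-\frac h2\bigl(p(0)^2+p(\pi)^2\bigr).
\]
For $j\in\{0,1\}$, let $v_j\in\mathbb R^M$ have the entry $\sqrt h\,e_l(0)$ if $l\equiv j\pmod2$, and $0$ otherwise. The quadratic form above has the matrix $\Gamma=\mathrm{Id}-v_0v_0^\top-v_1v_1^\top$. We have $h\,e_0(0)^2=\frac1{M+1}$ and $h\,e_l(0)^2=\frac2{M+1}$ for $l\ge1$. So the two numbers $1-|v_j|^2$ are $\frac1{M+1}$ and $\frac2{M+1}$, in some order.

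Let $D\coloneqq\operatorname{diag}(1/s(l\rho/M))_{0\le l<M}$. By~\eqref{quot}, the number $r\frac{M+1}M\NN(c^1)^2$ is the largest eigenvalue of
\[
 D\Gamma^{-1}D=D^2+\sum_{j=0}^1\frac{(Dv_j)(Dv_j)^\top}{1-|v_j|^2}.
\]
The norm of $D^2$ is at most $\pi^2/4$, and $Dv_0$ is orthogonal to $Dv_1$. Each $|Dv_j|^2$ is a Riemann sum, equal to $\int_0^1s(\rho t)^{-2}\ed t+O(1/M)$. The largest eigenvalue is therefore $M\int_0^1s(\rho t)^{-2}\ed t+O(1)$, which proves the theorem.
\end{proof}

\begin{remark}
For $r=0.2$ the leading term of $\vartheta(c^1)$ is about $0.198/M$. Its mean slopes over $[10,20]$, $[50,60]$ and $[110,120]$ are about $-10^{-3}$, $-6.6\cdot10^{-5}$ and $-1.5\cdot10^{-5}$. These are close to the values $-10^{-3}$, $-6\cdot10^{-5}$ and $-1.5\cdot10^{-5}$ observed numerically in~\cite[Sect.~6]{RS}.
\end{remark}

\end{document}
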